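# PRIVATE PUBLISHING YIELDS SHORT REFUTATIONS:

Claude

*Autonomous unpublished manuscript*

# CONDITIONAL LIMITS OF LEARNING UNDER DATA BREACH THREATS

## ABSTRACT

We ask what a polynomial-time owner of $n$ records can convey, under $(\epsilon,\delta)$ differential privacy, to a learner with unlimited computing power. Assume that at every polynomial density, random $k$-SAT has no short nondeterministic refutations for some $k$. We show that no such owner enables distribution-free learning of a one-filter convolutional network with $v$ weights when $\epsilon=O(\log v)$ and $\delta\le v^{1-\zeta}/n$, for any fixed $\zeta>0$, even with interaction. This is nearly tight, since publishing a raw subsample achieves $\delta=O(v/n)$. In contrast, under the decisional Diffie–Hellman assumption, random mixtures privately convey a concept class that no efficient algorithm learns even from raw data.

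## 1 INTRODUCTION

Lee et al. (2018) introduced the data-breach model, in which an attacker sees everything handed to the training algorithm. Their main application is training on the cloud. The owner performs a cheap transformation, such as mixing records and adding noise, and the cloud does the expensive work. They analyzed this plan for linear networks and tested it on convolutional neural networks (CNNs).

The model raises a question that goes beyond any particular mixing rule. An owner with unlimited resources can train privately and publish the result, so the real requirement is that the transformation be cheap. Is there a cheap private transformation that preserves the information needed to train a nonlinear network, leaving only the computation to the cloud? We give a conditional negative answer. It covers every polynomial-time owner, every output format, and learners of unlimited power. It rests on one principle:

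*A private protocol forgets which random sample it was run on, and if the owner is efficient, this fact has a short certificate.*

We view the clauses of a formula as training data. A random formula leaves almost no trace in the transcript. A satisfiable formula must leave one, since the learner extracts a predictor from it. A certificate of forgetting is therefore a proof of unsatisfiability.

We turn this into four results.

1. Assume that random $k$-SAT is hard to refute nondeterministically (Hypothesis 1), and let $\epsilon=O(\log v)$. To learn a one-filter CNN with $v$ weights on all realizable distributions, an efficient owner needs $\delta$ nearly as large as that of a raw subsample. The gap is polylogarithmic in the data-breach model, and smaller than any power of $v$ with interaction.
2. Under the same hypothesis, with logarithmic $\epsilon$ and $\delta=o(1/n)$, no fixed polynomial number of records lets an efficient owner release all marginals to arbitrarily small constant error, in any format.
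3. Without any hypothesis, a property of records whose frequency an efficient owner can convey, with logarithmic $\epsilon$ and $\delta\le 1/(6n)$, lies in $\mathsf{NP/poly}\cap\mathsf{coNP/poly}$.
4. A powerful cloud is sometimes useful. Random mixtures over a finite group privately convey a class that is hard to learn under the decisional Diffie–Hellman (DDH) assumption.

**Related Work:** Mixing was developed further by Lee et al. (2019), Huang et al. (2020) and Li et al. (2024). Carlini et al. (2021) asked whether private learning is possible with such encodings. For arbitrary encodings they obtain a distinguishing advantage of $\Omega(1/n)$, which differential privacy permits. Their stronger attacks restrict the encoding and the accuracy notion.

Known hardness results for differential privacy concern synthetic data (Ullman & Vadhan, 2011), cryptographically defined queries (Dwork et al., 2009; Boneh & Zhandry, 2014), or efficient private learners (Bun & Zhandry, 2016). These arguments need the output to be efficiently usable, so they do not constrain an unbounded learner. Gaboardi et al. (2014) delegate NP-hard subproblems that depend only on privatized information, but their owner runs in time polynomial in the number of queries. For weaker hardware than that, our results show that such delegation fails in general.

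The closest ideas come from complexity theory. Abadi et al. (1989) showed that languages decidable with a powerful helper, while hiding the instance, lie in $\mathsf{NP/poly}\cap\mathsf{coNP/poly}$. We borrow their use of transcripts as advice. We borrow the use of minimax from Drucker's (2015) work on instance compression. In our setting a record may leak far more than the useful signal it contributes, so their hiding and compression conditions are unavailable. Our Lemma 1 is an efficient form of the link between privacy and distributional stability (Bun et al., 2023; Kalavasis et al., 2023). The encoding of clauses as examples is due to Daniely & Shalev-Shwartz (2016), and its convolutional form to Daniely & Vardi (2020).

## 2 PROBLEM FORMULATION AND MAIN RESULTS

**Notation:** $[n]:=\{1,\dots,n\}$; $\mathrm{TV}$, $\mathrm{KL}$ and $I$ denote total variation distance, relative entropy and mutual information; $\hat S$ is the empirical distribution of a list $S$; $a\circ x$ is the coordinatewise product; and a nondeterministic circuit accepts an input if some setting of its witness bits makes it output 1.

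An owner holds a dataset $D\in U^n$, where $U$ is a finite set of bit strings. In a **protocol**, the owner and the learner exchange a fixed number of fixed-length messages. The owner computes its messages from $D$, its private coins and the earlier messages, using Boolean circuits. Their total size $s$, inputs included, is the **size** of the protocol. The learner is an arbitrary randomized strategy, and its final output may have any form. A **publisher** is a protocol consisting of one message from the owner. This is the data-breach model, and any finite-precision implementation of the mixing scheme of Lee et al. (2018) is an example.

Let $\Pi_D$ be the law of the transcript, and put $\Pi(P):=\mathbb E_{D\sim P^n}\Pi_D$. The protocol is $(\epsilon,\delta)$**-private** if $\Pi_D(E)\le e^\epsilon\Pi_{D'}(E)+\delta$ for all events $E$ and all $D,D'$ differing in one record. We require this only with the prescribed learner, which makes our lower bounds stronger. If the owner uses $r$ coins, then

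$$\Pi_D(\pi)=2^{-r}\,W_D(\pi)\,C(\pi). \tag{1}$$

Here $W_D(\pi)$ counts the owner's coin strings consistent with $\pi$, and $C(\pi)$ is the probability that the learner's coins are consistent with $\pi$. In particular, the law of the learner's coins given $\pi$ does not depend on $D$. We may therefore replace any real-valued output by its conditional mean given $\pi$, and we always do so.

For a predictor $f$ with values in $[-1,1]$ and a distribution $P$ of examples with labels $\pm1$, let $\mathrm{cor}(f,P):=\mathbb E_P[yf(x)]$. A protocol **learns** a class $\mathcal H$ with advantage $\gamma$ if its output satisfies $\mathbb E_{\Pi(P)}\,\mathrm{cor}(f,P)\ge\gamma$ for every $P$ labeled by a member of $\mathcal H$. Advantage $\gamma$ corresponds to accuracy $(1+\gamma)/2$.

Our main example is the class $\mathcal H_v$ of CNNs with one filter. An input consists of $m:=\lceil\ln^2v\rceil$ patches $x_1,\dots,x_m\in\{-1,0,1\}^v$. For $w\in\{\pm1\}^v$ and $b\in\{0,\dots,v\}$, define

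$$h_{w,b}(x)=+1\ \text{ if }\ \sum_{j=1}^m\mathrm{ReLU}(\langle w,x_j\rangle-b)=0,\qquad h_{w,b}(x)=-1\ \text{ otherwise.}$$

A random $k$-CNF has independent, uniformly random clauses, each on $k$ distinct variables.

**Hypothesis 1** (Random formulas have no short refutations). *For every integer $c\ge2$ there is $k\ge3$ with the following property. No polynomial-size family of nondeterministic circuits, for all large $v$, rejects every satisfiable $k$-CNF with $v$ variables and $v^c$ clauses and accepts a random one with probability at least $1/2$.*

This is the nondeterministic strengthening of the assumption of Daniely & Shalev-Shwartz (2016), which descends from Feige (2002). The best known nondeterministic refutations need $v^{\Omega(k)}$ clauses (Feige et al., 2006; Guruswami et al., 2022). Violating the hypothesis requires an exponent that does not grow with $k$.

For the positive result, let $G$ be a group of prime order $p$ with efficient operations. An example is a pair $(g,g')\in G^2$ with $g\ne1$. Its **slope** is the $w\in\mathbb Z_p$ with $g'=g^w$. The class $\mathcal H_G$ has one concept for each $w$, which is positive exactly on the examples of slope $w$. Algorithm 1 publishes random linear combinations of records, taken in the exponent. It combines the subsample-and-abort design of Kasiviswanathan et al. (2011) with rerandomization, which Bun et al. (2023) also used to obtain privacy.

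---

**Algorithm 1** Random Mixtures over a Group

---

1: Set $T=10$, $q=e^{-\epsilon/(2T)}$, $t=2+\lceil(2T/\epsilon)\ln(Tn/\delta)\rceil$
2: Let $n_+$ be the number of positive records, and $\psi=\frac12q^{\max(t-n_+,0)}$
3: **repeat** $T$ times, independently
4: &emsp;Put each positive record in a set $J$ independently with probability $1-q$
5: &emsp;Toss a coin with heads probability $\psi$, and draw independent uniform $C_i\in\mathbb Z_p$
6: &emsp;**if** heads and $J\neq\emptyset$, publish $\big(\prod_{i\in J}g_i^{C_i},\ \prod_{i\in J}(g_i')^{C_i}\big)$
7: &emsp;**else** publish a uniform element of $G^2$

---

Thm. 1 is the general principle, and Thms. 2 and 3 apply it to CNNs. Thm. 4 is a worst-case counterpart, and Thm. 5 is the positive result. The proofs are in the appendix.

**Theorem 1** (Privacy yields certificates). *Let $\Pi$ be an $(\epsilon,\delta)$-private protocol of size $s$ on $U^n$. Let $Q$ be any distribution on $U$, let $\eta\in(0,1)$, and assume $\delta\le\eta/(32n)$. Let $N$ be the least power of two with $N\ge2^{11}n^3e^{2\epsilon}/\eta^2$. Then there is a nondeterministic circuit of size $\mathrm{poly}(s,e^\epsilon,1/\eta)$ that accepts $S\sim Q^N$ with probability at least $7/8$ and rejects every $S\in U^N$ with*

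$$\mathrm{TV}\big(\Pi(\hat S),\Pi(Q)\big)\ge\eta. \tag{2}$$

**Theorem 2** (Convolutional networks, with interaction). *Assume Hypothesis 1, and fix $\gamma,\zeta\in(0,1)$. No family of $(\epsilon,\delta)$-private protocols of size $\mathrm{poly}(v)$ learns $\mathcal H_v$ with advantage $\gamma$ for all large $v$, if*

$$\epsilon=O(\log v),\qquad \delta\le v^{1-\zeta}/n. \tag{3}$$

For publishers we obtain a sharper threshold and a stronger consequence. An instance of ENTROPY DIFFERENCE is a pair of circuits sampling random variables $X$ and $Y$. It is a YES instance if $H(X)\ge H(Y)+1$ and a NO instance if $H(Y)\ge H(X)+1$, with entropy in bits. This problem is complete for statistical zero knowledge (Goldreich & Vadhan, 1999). Hence it lies in $\mathsf{AM}$ (Aiello & Håstad, 1991), and so has polynomial-size nondeterministic circuits.

**Theorem 3** (Convolutional networks, data-breach model). *Fix $\gamma\in(0,1)$. Suppose that $(\epsilon,\delta)$-private publishers of size $\mathrm{poly}(v)$ learn $\mathcal H_v$ with advantage $\gamma$ for all large $v$, where*

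$$\epsilon=O(\log v),\qquad \delta\le \frac{v}{n\ln^8v}. \tag{4}$$

*Then there is an integer $c'$ such that the following holds for every fixed $k\ge3$. Polynomial-size circuits map $k$-CNFs with $v$ variables and $v^{c'}$ clauses to instances of ENTROPY DIFFERENCE. Every satisfiable formula is mapped to a NO instance, and a random formula is mapped to a YES instance with probability $1-o(1)$. In particular, Hypothesis 1 is false.*

**Theorem 4** (Properties of single records). *Let $\Lambda$ be a language. Suppose that for each $d$ there is an $(\epsilon,\delta)$-private protocol of size $\mathrm{poly}(d)$ on records in $\{0,1\}^d$, with $\epsilon=O(\log d)$ and $\delta\le1/(6n)$. Suppose its learner accepts with probability at least $2/3$ when all records lie in $\Lambda$, and at most $1/3$ when none do. Then $\Lambda\in\mathsf{NP/poly}\cap\mathsf{coNP/poly}$.*

**Theorem 5** (Random mixtures convey a hard class). *For $\epsilon,\delta\in(0,1)$, Algorithm 1 is $(\epsilon,\delta)$-private on all datasets. If $p$ exceeds an absolute constant, an unbounded learner learns $\mathcal H_G$ from its output with advantage $3/4$, using $n=O(\epsilon^{-1}\log(2/(\epsilon\delta)))$ records. Under DDH, no polynomial-time algorithm with efficiently evaluable output learns $\mathcal H_G$ with constant advantage, even from raw data.*

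## 3 CONSEQUENCES

Table 1 places our bounds next to two standard upper bounds, both of which use $\ln|\mathcal H_v|=O(v)$. An unbounded owner can run the exponential mechanism (Kasiviswanathan et al., 2011). An efficient owner can publish $O(v)$ randomly chosen records in the clear, which is $(0,O(v/n))$-private, and the learner can search for a consistent network. Under Hypothesis 1, no efficient publisher improves on this $\delta$ by more than a polylogarithmic factor.

Table 1: Learning $\mathcal H_v$ with constant advantage and constant $\epsilon$.

| Owner | Interaction | $\delta$ | Outcome |
|---|---|---|---|
| Unbounded | No | $0$ | Possible with $n=O(v)$ |
| Polynomial size | No | $O(v/n)$ | Possible, by a raw subsample |
| Polynomial size | No | $\le v/(n\ln^8v)$ | Impossible under Hypothesis 1 |
| Polynomial size | Yes | $\le v^{1-\zeta}/n$ | Impossible under Hypothesis 1 |

Thm. 1 also applies to query release. A marginal of a dataset over $\{0,1\}^d$ is the fraction of records that equal 1 on a given set of coordinates, of any size. We are not aware of an earlier hardness result for marginals that allows arbitrary output formats.

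**Corollary 1** (Marginals). *Assume Hypothesis 1. For every integer $c\ge1$ there is $\alpha>0$ with the following property. No family of $(\epsilon,\delta)$-private protocols of size $\mathrm{poly}(d)$, with $n,e^\epsilon\le d^c$ and $\delta=o(1/n)$, lets the learner estimate each marginal of every dataset with expected absolute error at most $\alpha$.*

For general circuits, a conjecture of Rudich (1997) can replace Hypothesis 1. We use the following consequence of it. No nondeterministic circuits of size $2^{O(b)}$ accept half of all truth tables on $b$ bits while rejecting, for each $c$ and all large $b$, every table of circuit size at most $b^c$.

**Corollary 2** (General circuits). *Under Rudich's conjecture, no family of $(\epsilon,\delta)$-private protocols of size $\mathrm{poly}(t)$, with $\epsilon=O(\log t)$ and $\delta=o(1/n)$, learns Boolean circuits of size $t$ with constant advantage.*

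These lower bounds concern statistical privacy and worst-case data. They do not rule out computational privacy through encryption, or success on particular benign distributions. Thm. 5 indicates why the hypotheses involve nondeterminism: ordinary hardness of learning a class does not prevent publishing it privately.

## APPENDIX

### A. Two lemmas and the proof of Theorem 1

**Lemma 1** (Forgetting). *Let $\Pi$ be $(\epsilon,\delta)$-private on $U^n$, let $N\ge n^3$, and let $S\sim Q^N$. Put $B=\lfloor N/n\rfloor$ and $\rho=\delta+e^\epsilon/\sqrt B$. Then*

$$\mathbb E\,\mathrm{TV}\big(\Pi(\hat S),\Pi(Q)\big)\le n\rho .$$

*If $Q$ is uniform on $U$, then also $\mathbb E\,\mathrm{KL}\big(\Pi(\hat S)\,\|\,\Pi(Q)\big)\le n\rho\,(1+\ln|U|)$.*

*Proof.* **One record.** Fix all records except the $i$th. Let $p_x$ be the transcript law when that record is $x$, and let $\bar p=\mathbb E_{x\sim Q}\,p_x$. Averaging the privacy inequality gives $p_x(E)\le e^\epsilon\bar p(E)+\delta$. Thus $p'_x:=\min(p_x,e^\epsilon\bar p)$ satisfies $\|p_x-p'_x\|_1\le\delta$.

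Draw $x_1,\dots,x_B$ independently from $Q$, and put $\tilde p=B^{-1}\sum_jp_{x_j}$. For each $\pi$, the average of the values $p'_{x_j}(\pi)\in[0,e^\epsilon\bar p(\pi)]$ has standard deviation at most $e^\epsilon\bar p(\pi)/(2\sqrt B)$. Sum over $\pi$, and add at most $2\delta$ in $\ell_1$ for the removed mass. This gives

$$\mathbb E\,\mathrm{TV}(\tilde p,\bar p)\le\rho_0:=\delta+\frac{e^\epsilon}{4\sqrt B}. \tag{5}$$

If $Q$ is uniform, then $\tilde p\le|U|\,\bar p$ pointwise. Since $y\ln y\le(y-1)(1+\ln|U|)$ for $1\le y\le|U|$, we get

$$\mathbb E\,\mathrm{KL}(\tilde p\,\|\,\bar p)\le\rho_0(1+\ln|U|). \tag{6}$$

**One record per group.** Take $n$ disjoint groups $S_1,\dots,S_n$ of $B$ entries of $S$. Draw $D_i$ uniformly from $S_i$, and let $\Pi[S]$ be the resulting transcript law. Replace $\hat S_i$ by $Q$ for one $i$ at a time. By convexity and (5),

$$\mathbb E\,\mathrm{TV}(\Pi[S],\Pi(Q))\le n\rho_0.$$

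Since $\mathbb E\,\Pi[S]=\Pi(Q)$, for uniform $Q$ we also have

$$\mathbb E\,\mathrm{KL}(\Pi[S]\,\|\,\Pi(Q))=\sum_iI(S_i;\pi\mid S_{<i})\le\sum_iI(S_i;\pi\mid D_{-i})\le n\rho_0(1+\ln|U|).$$

The first inequality uses two facts: $S_i$ is independent of $(S_{<i},D_{-i})$, and $(S_i,\pi)$ is independent of $S_{<i}$ given $D_{-i}$. The second inequality is (6).

**Sampling from $\hat S$.** Averaging $\Pi[S]$ over permutations of $S$ gives the transcript law under sampling without replacement. By convexity and exchangeability, both bounds hold for that law.

Sampling with replacement is the same experiment unless an index repeats, which has probability at most $n^2/(2N)\le1/(2\sqrt B)$. This adds at most $1/(2\sqrt B)$ to the first bound. For uniform $Q$, every $\Pi_D$ is at most $|U|^n\,\Pi(Q)$, so by convexity it adds at most $n\ln|U|/(2\sqrt B)$ to the second. Both totals are within the stated bounds. ∎

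We use the set lower bound protocol of Goldwasser & Sipser (1986), together with $\mathsf{AM}\subseteq\mathsf{NP/poly}$, in the following form. There are nondeterministic circuits of size $\mathrm{poly}(s,1/\xi)$ whose input is a circuit $A$ of size $s$ and an integer $W\le 2^s$. They accept if $|A^{-1}(1)|\ge W$ and reject if $|A^{-1}(1)|<(1-\xi)W$.

**Lemma 2** (Certifying overlap). *Consider any protocol of size $s$, with transcript law $P_z$ on owner input $z$. Let $P_0$ be any distribution on transcripts, let $\phi$ map transcripts to $[0,1]$, and let $K\ge1$. Put*

$$g(z)=\sum_\pi\phi(\pi)\min\{P_z(\pi),KP_0(\pi)\}.$$

*For every $\theta$ and every $\eta\in(0,1)$, there is a nondeterministic circuit of size $\mathrm{poly}(s,K,1/\eta)$ that accepts when $g(z)\ge\theta+\eta$ and rejects when $g(z)\le\theta$.*

*Proof.* For $P_0(\pi)>0$, define

$$u_\pi(W)=\phi(\pi)\min\{K,\,2^{-r}W\,C(\pi)/P_0(\pi)\}\in[0,K].$$

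By (1), $g(z)=\mathbb E_{\pi\sim P_0}\,u_\pi(W_z(\pi))$. There are at most $2^s$ inputs. Hoeffding's inequality and a union bound therefore give $J=O(sK^2/\eta^2)$ fixed transcripts $\pi_j$ such that

$$\Big|g(z)-\frac1J\sum_ju_{\pi_j}(W_z(\pi_j))\Big|\le\eta/4\qquad\text{for all }z.$$

Hard-wire these transcripts. For each $j$ and each multiple $\tau$ of $\eta/4$ in $[0,K]$, also hard-wire the least integer $W_{j,\tau}\in[0,2^r]$ with $u_{\pi_j}(W_{j,\tau})\ge\tau$, if one exists.

The witness names such values $\tau_1,\dots,\tau_J$, with average at least $\theta+\eta/2$. It certifies $W_z(\pi_j)\ge W_{j,\tau_j}$ for each $j$ by the set lower bound, with $\xi=\eta/(8K)$. This is possible because checking a coin string against a given transcript uses only the owner's circuits. The learner is never simulated.

If $g(z)\ge\theta+\eta$, rounding the true values down gives a valid witness. Conversely, acceptance implies

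$$u_{\pi_j}(W_z(\pi_j))\ge(1-\xi)\tau_j\ge\tau_j-\eta/8\qquad\text{for all }j.$$

Hence $g(z)\ge\theta+\eta/2-\eta/8-\eta/4>\theta$. ∎

*Proof of Theorem 1.* Consider the owner that takes $S\in U^N$, samples $n$ entries with replacement, and runs $\Pi$ on them. It has size $\mathrm{poly}(s,N)$ and transcript law $\Pi(\hat S)$.

Apply Lemma 2 with $P_0=\Pi(Q)$, $K=1$ and $\phi=1$. Then $g(S)=1-\mathrm{TV}(\Pi(\hat S),\Pi(Q))$. We obtain a circuit that accepts when this distance is at most $\eta/2$ and rejects when it is at least $\eta$.

Our choices of $N$ and $\delta$ give $n\rho\le\eta/16$ in Lemma 1. By Markov's inequality, the distance exceeds $\eta/2$ with probability at most $1/8$. ∎

### B. From formulas to training data

Fix $k$ and a number of variables $u\le v$ with $u=v^{\Omega(1)}$. Encode a clause by the vector $x\in\{-1,0,1\}^u$ whose $k$ nonzero entries are the values that falsify it. For $w\in\{\pm1\}^u$, the quantity $\mathrm{ReLU}(\langle w,x\rangle-(k-1))$ is 1 if $w$ falsifies the clause and 0 otherwise.

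A **block** is a sequence of $m$ clauses. Let $U$ be the set of blocks and $Q$ the uniform distribution on it. A list $S\in U^N$ is a formula with $Nm$ clauses.

Turn a block $z$ into a labeled example $R(z)$ as follows. With probability $1/2$, output $(z,+1)$. Otherwise, give all $km$ nonzero entries fresh independent signs, and output the result with label $-1$.

If $w$ satisfies $z$, then $h_{w,k-1}$ mislabels $R(z)$ with probability

$$\beta=\tfrac12(1-2^{-k})^m=v^{-\omega(1)}.$$

Let $P$ be any distribution that some member of $\mathcal H_v$ mislabels with probability $\beta$. Conditioning on a correct label moves $P$ by $\beta$, and $\Pi(P)$ by at most $n\beta$, in total variation. A protocol with advantage $\gamma$ and polynomial $n$ therefore satisfies, for large $v$,

$$\mathbb E_{\Pi(P)}\,\mathrm{cor}(f,P)\ge\gamma-2(n+1)\beta\ge3\gamma/4. \tag{7}$$

A **mask** $a\in\{\pm1\}^u$ acts on every clause by $x\mapsto a\circ x$. This action preserves both $Q$ and satisfiability. Let $\bar f(z)$ be the average of $f$ over all re-signings of $z$, and define

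$$\Phi_{f,S}(a):=\mathrm{cor}\big(f,R(a\circ\hat S)\big)=\frac1{2N}\sum_{z\in S}\big(f(a\circ z)-\bar f(z)\big). \tag{8}$$

Call $S$ **spread** if at most $\gamma N/4$ of its blocks contain some variable twice. A random block does so with probability at most $(km)^2/u=o(1)$, so a random $S$ is spread with probability $1-o(1)$. If $z$ has no repeated variable and $a$ is uniform, then $\mathbb E_af(a\circ z)=\bar f(z)$. Thus, for every fixed $f$ and every spread $S$,

$$\mathbb E_a\,\Phi_{f,S}(a)\le\gamma/4. \tag{9}$$

### C. Proof of Theorem 2

Suppose the protocols exist, and choose $c$ with $n,e^\epsilon\le v^c$. Thm. 1 needs $n\delta$ to be small, whereas (3) allows it to be large. We close this gap by making the formula one of many subproblems.

For large $u$, put $v=\lceil u^{2/\zeta}\rceil$, and let $L$ be the largest power of two with $L\le v/u$. Then

$$n\delta/L\le2v^{-\zeta/2}=o(1).$$

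Reserve $L$ disjoint windows of $u$ coordinates in $[v]$. An example is *placed in window $i$* by putting each of its patches on those coordinates, with zeros elsewhere. Write $f^{(i)}$ for the restriction of a predictor to examples placed in window $i$.

Let $N$ be as in Thm. 1 with $\eta=\gamma/4$. Then $Nm\le u^{c'}$ for large $u$, where $c'=\lceil10c/\zeta\rceil+1$. This exponent does not depend on $k$. Fix any $k\ge3$.

**Choosing the other subproblems.** For satisfiable $S_1,\dots,S_L\in U^N$, let $P$ choose a uniform $i\in[L]$ and place a sample of $R(\hat S_i)$ in window $i$. Concatenating satisfying assignments gives a filter that errs with probability $\beta$, so (7) applies to $P$.

A **context** $\kappa$ consists of an index $j$ and satisfiable lists $(S_i)_{i\ne j}$. For satisfiable $S$, form $P$ with $S_j=S$, and set

$$V(\kappa,S)=\mathbb E_{\Pi(P)}\,\mathrm{cor}\big(f^{(j)},R(\hat S)\big).$$

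Given any distribution $\lambda$ on satisfiable lists, draw $S_1,\dots,S_L$ independently from $\lambda$, and draw $j$ uniformly. The resulting context is independent of $S_j$. By (7),

$$\mathbb E\,V(\kappa,S_j)=\mathbb E\,\mathrm{cor}(f,P)\ge3\gamma/4.$$

By the minimax theorem for finite games, there is a distribution $\mu$ on contexts with

$$\mathbb E_{\kappa\sim\mu}V(\kappa,S)\ge3\gamma/4\qquad\text{for every satisfiable }S\in U^N. \tag{10}$$

**A protocol $\Pi'$ on blocks.** The learner first sends $\kappa\sim\mu$ and an independent uniform mask $a$. For each of its $n$ blocks $z$, the owner independently chooses a uniform $i\in[L]$. If $i=j$, it places $R(a\circ z)$ in window $j$. Otherwise, it places a sample of $R(\hat S_i)$ in window $i$. The parties then run $\Pi$ on these examples, making no further use of $\kappa$ or $a$.

The size of $\Pi'$ is polynomial in $u$. Fix $\kappa$, $a$, and the examples produced from all blocks but one. The remaining block is ignored with probability $1-1/L$, and otherwise the privacy of $\Pi$ applies. Hence $\Pi'$ is $(\epsilon,\delta/L)$-private.

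**Satisfiable formulas leave a trace.** Let $S$ be satisfiable and spread. The statistic $\Phi_{f^{(j)},S}(a)\in[-1,1]$ is a function of the transcript of $\Pi'$.

- Under $\Pi'(\hat S)$ its mean is at least $3\gamma/4$, by (10) applied to each $a\circ S$.
- Under $\Pi'(Q)$ the masked blocks have law $Q^n$ for every $a$. So $f^{(j)}$ is independent of $a$, and the mean is at most $\gamma/4$ by (9).

Therefore $\mathrm{TV}(\Pi'(\hat S),\Pi'(Q))\ge\gamma/4$.

**The refutation.** Apply Thm. 1 to $\Pi'$, which is allowed because $n\delta/L=o(1)$. Given a formula with $u^{c'}$ clauses, let $S$ consist of its first $Nm$ clauses. Accept if $S$ is spread and the circuit of Thm. 1 accepts $S$.

Every satisfiable formula is rejected, and a random formula is accepted with probability at least $7/8-o(1)$. This holds for every $k$ with the same $c'$, contradicting Hypothesis 1. ∎

### D. Proof of Theorem 3

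Choose an integer $c$ with $n,e^\epsilon\le v^c$. Use Appendix B with $u=v$, and let $N$ be the least power of two with $N\ge2v^{5c+2}$. Then $Nm\le v^{c'}$ for large $v$, where $c'=5c+3$. Let $S$ consist of the first $Nm$ clauses of the input. Implied constants below may depend on $k$ and $\gamma$.

Call $S$ **balanced** if each variable occurs in at most $2kmN/v$ blocks. By a Chernoff bound, a random $S$ is balanced with probability $1-o(1)$. If $S$ is not both spread and balanced, the reduction outputs a fixed NO instance.

Let $\Pi^R$ apply $R$ independently to each block and then run the publisher. It is $(\epsilon,\delta)$-private. Given $S$, draw a uniform mask $a$ and then $\pi\sim\Pi^R(a\circ\hat S)$. Since there is no interaction, a polynomial-size circuit samples $(a,\pi)$. Write $I_S=I(a;\pi)$.

**Random formulas.** For every $S$,

$$I_S\le\mathbb E_a\,\mathrm{KL}\big(\Pi^R(a\circ\hat S)\,\|\,\Pi^R(Q)\big).$$

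When $S\sim Q^N$, the list $a\circ S$ also has law $Q^N$. In Lemma 1 we have $n\rho\le n\delta+1$ and $\ln|U|\le km\ln(2v)=O(\ln^3v)$. By (4),

$$\mathbb E_S\,I_S=O(v/\ln^5v). \tag{11}$$

**Satisfiable formulas.** Let $S$ be satisfiable, spread and balanced. Let $f_\pi$ be the learner's output, and put

$$\Psi(a,\pi)=\Phi_{f_\pi,S}(a)-\mathbb E_{a'}\Phi_{f_\pi,S}(a').$$

By (7) and (9), $\mathbb E\Psi\ge\gamma/2$ under the joint law of $(a,\pi)$.

By (8), flipping one coordinate of $a$ changes $\Psi$ by at most $2km/v$. The bounded differences inequality gives, for each fixed $\pi$, each $\lambda>0$ and uniform $a$,

$$\ln\mathbb E_a\,e^{\lambda\Psi(a,\pi)}\le\frac{\lambda^2k^2m^2}{2v}.$$

The Donsker–Varadhan inequality now yields $\lambda\gamma/2\le I_S+\lambda^2k^2m^2/(2v)$. Optimizing over $\lambda$,

$$I_S\ge\frac{\gamma^2v}{8k^2m^2}=\Omega(v/\ln^4v). \tag{12}$$

**The instance.** Put $\tau=\lfloor v/\ln^{4.5}v\rfloor$. Let $X$ be $(a,\pi)$ followed by $\tau$ independent fair bits. Let $Y=(a',\pi)$, where $a'$ is an independent uniform mask. In bits,

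$$H(X)-H(Y)=\tau-I_S/\ln2.$$

For large $v$, (12) makes this a NO instance whenever the formula is satisfiable. By (11) and Markov's inequality, a random formula gives a YES instance with probability $1-o(1)$. ∎

### E. Proof of Theorem 4

Fix $d$. We may assume that both $\Lambda$ and its complement contain strings of length $d$. Let $\phi(\pi)$ be the learner's acceptance probability given the transcript.

Here a context $\kappa$ is a position $i$ together with values for the other $n-1$ records. Let $F_\kappa(x)$ be the acceptance probability when $x$ fills position $i$.

Take any distribution $\lambda$ on pairs $(x,x')$ with $x\in\Lambda$ and $x'\notin\Lambda$. Draw $n$ independent pairs from it, and change $(x'_1,\dots,x'_n)$ into $(x_1,\dots,x_n)$ one position at a time. The acceptance probability rises by at least $1/3$ in total. The context at step $i$ is independent of the $i$th pair. Hence some context satisfies

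$$\mathbb E_\lambda[F_\kappa(x)-F_\kappa(x')]\ge\frac1{3n}.$$

By minimax, there is a distribution $\mu$ on contexts for which $F:=\mathbb E_\mu F_\kappa$ has this gap on every pair. Put $\theta=\max_{x'\notin\Lambda}F(x')$. Then $F\ge\theta+1/(3n)$ on $\Lambda$.

Consider the protocol with a single input $x$, in which the learner sends $\kappa\sim\mu$ and the parties run $\Pi$ on the completed dataset. Its transcript laws satisfy $P_x(E)\le e^\epsilon P_{x_0}(E)+\delta$ for any fixed $x_0$. Apply Lemma 2 with $P_0=P_{x_0}$ and $K=e^\epsilon$. Truncation removes mass at most $\delta$, so

$$F(x)-\delta\le g(x)\le F(x).$$

Thus $g\ge\theta+1/(6n)$ on $\Lambda$, and $g\le\theta$ off $\Lambda$. Lemma 2 gives $\Lambda\in\mathsf{NP/poly}$. Negating the learner's answer gives the same conclusion for the complement. ∎

### F. Proof of Theorem 5

We analyze exact sampling. An implementation with fair coins can be made exponentially accurate, and its error absorbed by halving $\delta$.

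**Privacy.** Identify $G^2$ with $\mathbb Z_p^2$. If all records in a nonempty $J$ have slope $w$, their mixture is uniform on the line of slope $w$. If two slopes occur, the mixture is uniform on $G^2$.

So one round is a post-processing of the following outcome. The outcome is $w$ if the coin shows heads and $J$ is nonempty with all slopes equal to $w$. Otherwise it is $\perp$.

If $n_w$ positive records have slope $w$, then

$$\Pr\nolimits_D[w]=\psi\,q^{\,n_+-n_w}-\psi\,q^{\,n_+}.$$

Replacing one record changes the first term by a factor of at most $q^{-2}$. The second term is always at most $q^t/2$. At most $n$ slopes have positive probability. Hence, with $\delta_0=nq^{t-2}\le\delta/T$, every set $E$ of slopes satisfies

$$\Pr\nolimits_D[E]\le q^{-2}\Pr\nolimits_{D'}[E]+\delta_0/2.$$

Apply this to the set of all slopes, with $D$ and $D'$ exchanged. Since $\perp$ always has probability at least $1/2$,

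$$\Pr\nolimits_D[\perp]\le\Pr\nolimits_{D'}[\perp]+\frac{q^{-2}-1}2+\frac{\delta_0}2\le q^{-2}\Pr\nolimits_{D'}[\perp]+\frac{\delta_0}2.$$

Each round is therefore $(\epsilon/T,\delta/T)$-private, and basic composition gives the claim.

**Learning.** The learner computes by exhaustive search the slopes of the published pairs whose first entry is not 1. If some slope occurs twice, it outputs the corresponding concept. Otherwise it outputs the constant $-1$.

On realizable data, a wrong slope arises only from a uniform pair. So some wrong slope occurs twice with probability $O(1/p)$. If positive examples have mass below $1/10$, the expected correlation is thus at least $0.8-O(1/p)$.

Otherwise, take $n\ge400t$, which holds for a suitable $n=O(\epsilon^{-1}\log(2/(\epsilon\delta)))$. By a Chernoff bound, $n_+\ge t$ except with probability $e^{-10}$. Each round then shows the true slope with probability at least $\frac12(1-q^t)(1-1/p)\ge0.45$. Fewer than two of the ten rounds do so with probability below $0.03$. In both cases the expected correlation exceeds $3/4$ for large $p$.

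**Hardness.** DDH states that, for a generator $g$ and uniform exponents, $(g^w,g^r,g^{wr})$ is computationally indistinguishable from a uniform element of $G^3$.

Given a challenge $(g^w,y,y')$, generate each training example by a fair choice between $((g^{r'},(g^w)^{r'}),+1)$, with uniform $r'\ne0$, and a uniform example labeled $-1$. This distribution is within $1/p$ of a realizable one. Run the supposed learner, and evaluate its output at $(y,y')$. If its advantage is $\gamma$, the expected values in the two DDH cases differ by at least $2\gamma-O(n/p)$. This contradicts DDH. ∎

### G. Proofs of the corollaries

*Proof of Corollary 1.* Take $k$ from Hypothesis 1 for the exponent $5c+1$, and put $\alpha=2^{-k-2}$. Let $d=2v$, with one coordinate for each literal. Encode a clause by the vector that is 0 on its literals and 1 elsewhere. Let $Q$ be the law of a uniform clause.

For an assignment $w$, the marginal on its $v$ true literals is the fraction of clauses that $w$ falsifies. We may clip estimates to $[0,1]$. Under $\Pi(Q)$, the estimate of this marginal has mean at least $2^{-k}-\alpha$. If $w$ satisfies $S$, its mean under $\Pi(\hat S)$ is at most $\alpha$.

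Hence every satisfiable $S$ obeys (2) with $\eta=2^{-k-1}$. Thm. 1 then refutes random formulas with $N=O(v^{5c})\le v^{5c+1}$ clauses, a contradiction. ∎

*Proof of Corollary 2.* Let the advantage be $\gamma$. Use the protocol for circuits of size $t=\lceil b^{\ln b}\rceil$ on $b$-bit inputs. Let $Q$ be uniform on $\{0,1\}^b\times\{\pm1\}$.

Modify the protocol so that the learner first sends a uniform sign $a$, and the owner multiplies all labels by $a$. This preserves privacy. Fix $S$, and consider the statistic $a\cdot\mathrm{cor}(f,\hat S)$. When the records come from $Q$, the output $f$ is independent of $a$, so the statistic has mean 0. If $S$ is labeled by a circuit of size below $t$ and the records come from $\hat S$, its mean is at least $\gamma$.

Thm. 1 with $\eta=\gamma/2$ gives a nondeterministic circuit of size $2^{o(b)}$ that rejects all such $S$ and accepts $S\sim Q^N$ with probability at least $7/8$. Since $N=2^{o(b)}$, the $N$ sampled points are distinct with probability $1-o(1)$. By averaging, we can fix distinct points for which at least half of all labelings are accepted. Reading their labels from a truth table contradicts Rudich's conjecture. ∎
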